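# Echo-QN: Learning Optimal Decentralized Control of Interdependent Queueing Networks from a Known Stabilizing Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for queueing networks with unbounded buffers can stay stable by reverting to a known policy when the backlog is large. This requires a controller that sees every queue. We study networks with unknown Markov dynamics and bounded increments in which each node has only local observations. The nodes are numbered and share a slot counter, but they are given no message channel and no common randomness. We assume a known local stabilizing policy with a Lipschitz Lyapunov function, and that every node can influence every other, possibly indirectly.

Under these assumptions, our algorithm Echo-QN attains the minimum average total backlog of decentralized control. The minimum is over all history-dependent decentralized policies designed with knowledge of the model, started from the steady state of the stabilizing policy, whose mean square backlog is $o(t)$. Given $K$ candidate policies, its regret is $\tilde O(K^{1/3}T^{2/3})$ against any candidate with bounded second moment and bounded transient cost. This rate is optimal up to logarithms. We also show that one-way influence can make learning impossible, and that private randomization is necessary.

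## 1 Introduction

The nodes of a wireless or overlay network usually act on local information. A node knows its own backlog, but not the backlogs of the others or how its actions affect them. Simple local rules can often keep such a network stable. Minimizing delay is much harder, because the objective is the total backlog and no node observes it.

Liu, Xie and Modiano [1] showed how a central controller can learn its way from stability to nearly minimum backlog. Their algorithm, RL-QN, learns while the queues are below a threshold and applies a known stabilizing policy otherwise. We ask whether the nodes can do this on their own.

The main obstacle is the switch. One node's experiment may overload another node while its own queue stays empty, so a local threshold does not protect the network. The overloaded node must raise an alarm, and it can do so only through the unknown dynamics. Those dynamics may be different in congested states, where they can suppress the alarm and even imitate a report that all is well.

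### 1.1 Related Work

We first discuss learning with unbounded state spaces. The guarantee in [1] concerns episodic averages and has a gap that depends on the threshold. Lu and Chen [2] obtain sample complexity bounds for a similar architecture, using a simulator and bounded rewards. Adler and Subramanian [3] bound Bayesian regret in parametric models with stable candidate policies, and Shah, Xie and Xu [4] study stability. All of these controllers observe the full state.

For decentralized queues, [5, 6, 7] establish stability or backlog bounds in bipartite systems with a known collision structure. They do not attain the minimum backlog. General multi-agent methods use information from neighbors [8], exchange explicit signals [9], or assume independent local chains [10].

The closest result is due to Marden, Young and Pao [11]. In a repeated static game with deterministic payoffs and an *interdependence* property, their agents see only their own payoffs and still play a welfare-maximizing profile most of the time. Assumption 2 below is a dynamic counterpart of that property. Our setting adds noise, a hidden state, history-dependent policies and unbounded costs, so that an experiment can destabilize the system.

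Several of our tools are borrowed. Signaling through actions is used in multi-player bandits, where the collision channel is known [12]. Decoding by comparison with training samples is classical [13]. Security against an adversary with limited memory is the idea of Maurer's bounded-storage model [14], and random inputs are used to expose replay attacks in [15]. Optimistic selection among given policies appears in [16]. The rate $K^{1/3}T^{2/3}$ also governs adversarial bandits with switching costs [17], through a different lower bound mechanism.

### 1.2 Our Contributions

The first three results assume a known local stabilizing policy (Assumption 1) and a strongly connected influence graph (Assumption 2).

- **A decentralized switch.** From any state, the nodes can determine whether all their backlogs are at most $U$, in $O(U^5)$ slots and with error probability $e^{-cU}$ (Lemma 2). They do so by echoing random words through the dynamics. The queues have too little memory to forge an echo.
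- **Regret.** Given $K$ candidates, which need not all be stable, the regret is $\tilde O(K^{1/3}T^{2/3})$ against any candidate with bounded second moment and bounded transient cost (Theorem 1).
- **Exact optimality.** One algorithm attains the decentralized optimum defined in (1), almost surely and in expectation (Theorem 2). To our knowledge, this is the first result of this kind for general queueing networks.
- **Limits.** The regret rate is optimal up to logarithms (Theorem 3). Among weakly connected influence graphs, learning is always possible exactly on the strongly connected ones (Theorems 2 and 4). No deterministic algorithm has the guarantee of Theorem 2 (Theorem 5).

Section 2 gives the model and Section 3 the assumptions and algorithms. Section 4 states the results, and Section 5 gives examples. The remaining proofs are in the appendices.

## 2 System Model

Time is slotted. There are $D$ queues, partitioned among $N\ge2$ nodes. We write $|\cdot|$ for the $\ell_1$ norm.

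- **State.** The backlog vector is $Q(t)\in\mathbb N^D$, and $Q_i(t)$ is the part held by node $i$.
- **Actions.** Node $i$ chooses $a_i(t)$ from a finite set.
- **Transitions.** The pair $(Q(t+1),Y(t+1))$ is drawn from an unknown kernel $p(\cdot\mid Q(t),a(t))$, with $|Q(t+1)-Q(t)|\le W$. The kernel may depend on the state arbitrarily.
- **Observations.** Node $i$ sees only $Q_i$ and a finite-valued local signal $Y_i$. The signal may be an acknowledgment, for example, or may be absent.
- **Cost.** The cost of the first $t$ slots is $Z_t=\sum_{s<t}|Q(s)|$.

Actions and signals are labeled $0,1,2,\dots$. Each node knows $N$, its own number and the slot number.

In a *decentralized policy*, each node acts on its own observation history and a private random seed. When a policy is started afresh, its history begins with the current local backlog.

The nodes know a stabilizing policy $\pi_0$, whose stationary law $\mu$ is unknown to them (see Assumption 1). Put $J_n(\pi)=\mathbb E_{\mu,\pi}Z_n$. Call a decentralized policy *admissible* if $\mathbb E_{\mu,\pi}|Q(t)|^2=o(t)$. Our benchmark is

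$$\rho^*=\inf_{\pi\text{ admissible}}\ \limsup_{n\to\infty}\frac{J_n(\pi)}{n}.\tag{1}$$

The policies in (1) may depend on $p$, use unlimited memory, and signal through their actions. We also allow them shared randomness.

Admissibility is a mild restriction. Bounded increments give $|Q(t)|^2\le4|Q(0)|^2+4WZ_{t+1}$, so every policy with finite average backlog already has $\mathbb E|Q(t)|^2=O(t)$.

| Symbol | Meaning |
|---|---|
| $U$ | Backlog threshold and word length |
| $\mathcal S^{\rm in}$ | States in which every node holds at most $U$ packets |
| $V$ | Duration of a vote |
| $\Pi$, $K$ | Candidate policies and their number |
| $L$, $T$ | Trial length and horizon |

## 3 Our Approach

### 3.1 Overview

The nodes first need a way to send bits. They do not know which actions other nodes can detect, so they try every pattern on a growing list. This works when the network is near equilibrium under $\pi_0$.

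They must then decide whether it is safe to experiment. Each node sends a random word to each other node, which returns it only if its own backlog is small. In a congested state, messages can be corrupted arbitrarily. However, in $V$ slots the network can reach at most $(2WV+1)^D$ states, wherever it starts. It can therefore retain only $O(\log V)$ bits about the word. A correct echo of a much longer word is strong evidence that the addressed node agreed to send it.

Between these votes, the nodes try candidate policies and exchange their local costs. To reach $\rho^*$, we build a countable list of candidates that contain votes of their own.

### 3.2 Assumptions

**Assumption on $\pi_0$.** As in [1], a stabilizing policy is known. Here it must be local.

**Assumption 1.** Under $\pi_0$, each node independently draws its action from a known distribution that depends only on $Q_i(t)$. The resulting chain has an aperiodic state that is reachable from every state. There are a function $\Phi$ and constants $a,\epsilon_0,B_0>0$ such that:

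1. $\Phi(x)\ge|x|$ and $|\Phi(x)-\Phi(y)|\le a|x-y|$ for all $x,y$;
2. $\mathbb E_{\pi_0}[\Phi(Q(t+1))-\Phi(x)\mid Q(t)=x]\le-\epsilon_0$ whenever $|x|\ge B_0$.

The nodes need not know $\Phi$, $W$ or these constants. The first condition is stronger than the polynomial growth condition in [1]. It holds for a suitable multiple of the square root of a positive definite quadratic Lyapunov function.

For small $s>0$, the function $e^{s\Phi}$ satisfies a geometric drift inequality outside a finite set. The geometric ergodic theorem [18, Theorems 15.0.1 and 16.0.1] then gives a unique stationary law $\mu$ and constants $C_0,\lambda>0$ with

$$\|P_0^t(x,\cdot)-\mu\|_{\rm TV}\le C_0e^{C_0|x|-\lambda t},\qquad \mu(|x|>u)\le C_0e^{-\lambda u}.\tag{2}$$

Here $P_0$ is the kernel under $\pi_0$.

**Assumption on influence.** Node $i$ *influences* node $j\ne i$ if there are two decentralized policies, differing only at node $i$, that give different laws to the observations of $j$ over some finite horizon when $Q(0)\sim\mu$.

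**Assumption 2.** The directed graph of influences is strongly connected.

The nodes know neither the form nor the strength of any influence.

### 3.3 Algorithm

A *table* is a finite list that assigns actions to local histories. Unlisted histories and unavailable actions default to action $0$. A *profile* consists of one table per node.

A *probe* for the pair $(i,j)$ consists of a duration, two profiles $\sigma^0,\sigma^1$ that differ only at node $i$, and an observation sequence for node $j$. An execution is a *hit* if node $j$ observes that sequence. The *gap* of the probe is the absolute difference between the two hit probabilities from $\mu$.

There are countably many probes. For each pair, fix an enumeration, independent of the model, in which the $r$-th probe lasts at most $r$ slots. For a parameter $U$, define the following operations.

- **Rest.** All nodes apply $\pi_0$ for $U^2$ slots.
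- **Cell.** A rest is followed by $U$ *test slots*. In these the nodes run one profile of a probe afresh, and fill any remaining slots with $\pi_0$.
- **Sending a bit $b$ from $i$ to $j$.** For each of the first $U$ probes, run $U$ cells with $\sigma^0$, $U$ cells with $\sigma^1$, and $U$ cells with $\sigma^b$. Only node $i$ needs to know $b$. Node $j$ records the three vectors of hit frequencies $f^0,f^1,f\in[0,1]^U$. It decodes $0$ if $\|f-f^0\|_\infty\le\|f-f^1\|_\infty$, and $1$ otherwise.
- **Sending a word.** Send $U$ bits in succession.
- **Vote.** Node $i$ is *willing* if $|Q_i|\le U$ when the vote begins. For each ordered pair $(j,i)$ in turn, node $j$ draws a fresh uniform word and sends it to $i$. Node $i$ sends back the word it decoded if it is willing, and the zero word otherwise. The vote ends with a rest. A node *accepts* if it is willing and all $N-1$ replies match the words it drew.

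A vote contains $O(U^3)$ cells and lasts $V=O(U^5)$ slots. Each node runs its own copy of Algorithm 1, using its own decisions and decoded words. Ties are broken in a fixed order.

> **Algorithm 1: Echo-QN$(\Pi,T)$**, stopped after $T$ slots
>
> 1. Set $K=|\Pi|$, $U=\lceil\log^2T\rceil$ and $L=\lceil(T/K)^{1/3}\rceil$. Set $R_\pi=m_\pi=0$ for all $\pi\in\Pi$.
> 2. Repeat votes until one is accepted.
> 3. Select the $\pi$ with the smallest index $(R_\pi-L^2)/m_\pi$, read as $-\infty$ if $m_\pi=0$.
> 4. Rest. Then run $\pi$ afresh for $L$ slots. These $L$ slots form a *trial*.
> 5. Repeat votes until one is accepted.
> 6. Each node sums its backlog from the start of the trial to the start of the accepted vote. It sends this number, modulo $2^U$, to every other node.
> 7. Add the sum of the $N$ numbers to $R_\pi$, increase $m_\pi$ by one, and return to step 3.

For an integer $U$ and a profile $\sigma$, the *guarded policy* $G(U,\sigma)$ repeats the following frame:

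1. Hold one vote with parameter $U$, and then rest.
2. For $U^{12}$ slots, each node runs its table of $\sigma$ afresh if it accepted, and $\pi_0$ otherwise.
3. All nodes apply $\pi_0$ for $U^7$ slots.

Fix an enumeration $G_1,G_2,\dots$ of the guarded policies. Each has its own parameter $U$, unrelated to that of Algorithm 1.

> **Algorithm 2: Anytime Echo-QN**
>
> For epochs $e=1,2,\dots$, run Echo-QN$(\{G_1,\dots,G_e\},2^e)$ from the current state.

## 4 Performance Analysis

In the upper bounds, $C$ and $c$ are positive constants that may change from line to line. They depend only on $N,D,W,\Phi(0)$, the constants in Assumption 1 and (2), and the position and gap of one probe with positive gap for each pair. The same holds for the thresholds meant by "large $U$" and "large $T$" in Lemmas 1, 2 and 4.

### 4.1 Reliability of the Switch

Call a state *calm* if $|x|\le(N+W)U$. By (2), for large $U$,

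$$\text{a rest from a calm state ends within }e^{-U}\text{ of }\mu\text{ in total variation.}\tag{3}$$

The next two lemmas hold conditionally on any past, provided that all nodes begin the operation together.

**Lemma 1.** *Under Assumptions 1 and 2, every ordered pair has a probe with positive gap. For large $U$, with probability at least $1-e^{-cU}$, a word sent from a calm state is decoded correctly and leaves the network calm.*

*Proof.* The rests make the cells nearly independent, so the hit frequencies concentrate. Forwarding a bit shows that influence is transitive. See Appendix A for the details. ∎

**Lemma 2.** *Under Assumptions 1 and 2, let $U$ be large and start a vote from any state $x$. The following holds with probability at least $1-e^{-cU}$. If $x\in\mathcal S^{\rm in}$, all nodes accept and the final state is calm. If $x\notin\mathcal S^{\rm in}$, no node accepts.*

*Proof.* A state in $\mathcal S^{\rm in}$ is calm, and in it all nodes are willing. Apply Lemma 1 to the $2N(N-1)$ words, and (2) and (3) to the final rest.

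Now suppose that node $i$ is unwilling, so that it rejects. Fix $j\ne i$ and condition on the past just before $j$ draws its word $\xi$ for $i$. The state $z$ at the end of this transmission lies in a fixed set $\mathcal Z$ of at most $(2WV+1)^D$ states.

The reply is a transmission of the zero word. During it, each node's actions depend only on its observations from $z$ onward and on fresh randomness. The same is true of the word $\xi'$ that $j$ decodes. By the Markov property, the law of $\xi'$ given everything before the reply is a kernel $r(\cdot\mid z)$. Hence

$$\Pr(\xi'=\xi)=2^{-U}\sum_{v}\sum_{z\in\mathcal Z}\Pr(z\mid\xi=v)\,r(v\mid z)\le2^{-U}\sum_{z\in\mathcal Z}\sum_v r(v\mid z)=2^{-U}|\mathcal Z|.$$

Since $|\mathcal Z|$ is polynomial in $U$, a union bound over $j$ completes the proof. ∎

### 4.2 Regret Against a List of Policies

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $T\ge2$, and let $\Pi$ consist of $K\le T$ decentralized policies. Suppose that $\pi^\star\in\Pi$ satisfies $\sup_t\mathbb E_{\mu,\pi^\star}|Q(t)|^2\le B$, where $B\ge1$. Then, from any state $x$ and for all $t\le T$, Algorithm 1 satisfies*

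$$\mathbb EZ_t\le\frac tL\,J_L(\pi^\star)+C\left(|x|^2+BK^{1/3}T^{2/3}\log^{20}T\right).$$

*If also $J_n(\pi^\star)\le\rho n+B$ for all $n$, then*

$$\mathbb EZ_T-\rho T\le C\left(|x|^2+BK^{1/3}T^{2/3}\log^{20}T\right).$$

*Proof.* Up to logarithms, the votes and reports cost $T/L$. A destructive trial and its recovery cost $L^2$. The index rule charges each candidate for only one such trial beyond its allowance of $L^2$. Our choice of $L$ balances $T/L$ against $KL^2$. The full argument is in Appendix B. ∎

Nothing is assumed about the other candidates, and the algorithm does not know $B$ or $\rho$.

### 4.3 Convergence to the Optimum

**Lemma 3.** *Under Assumptions 1 and 2, for every $\eta>0$ there is a guarded policy $G$ with*

$$\sup_t\mathbb E_{\mu,G}|Q(t)|^2<\infty\qquad\text{and}\qquad\limsup_n J_n(G)/n\le\rho^*+\eta.$$

*Proof.* We take a long initial segment of a nearly optimal policy as the profile. Admissibility makes the handover to $\pi_0$ cheap, and the votes rarely allow a restart from a congested state. See Appendix C. ∎

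**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $Q(0)$ be fixed or drawn from $\mu$. Algorithm 2 satisfies*

$$\limsup_{t\to\infty}\frac{Z_t}{t}\le\rho^*\ \text{ almost surely},\qquad\limsup_{t\to\infty}\frac{\mathbb EZ_t}{t}\le\rho^*.$$

*Moreover, $\mathbb E|Q(t)|^2=O(t^{2/3})$. Thus Algorithm 2 is itself admissible and attains the infimum in (1).*

*Proof.* Every guarded policy is eventually a candidate. We apply a pathwise form of Theorem 1 in each epoch, with the policy of Lemma 3 as $\pi^\star$. See Appendix D. ∎

### 4.4 Lower Bounds

The following results are proved in Appendix E.

**Theorem 3.** *For $2\le K\le T$, there are $K$ two-node systems and a common list of $K$ candidates with the following properties. Each system satisfies the hypotheses of Theorem 1 with $\rho=0$, $B=1$, $|x|=1$ and an absolute constant $C$. Every decentralized algorithm, even with shared randomness, has*

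$$\mathbb EZ_T\ge cK^{1/3}T^{2/3}$$

*on one of them, where $c>0$ is absolute. One centralized algorithm has $Z_T\le2K$ on all of them.*

**Theorem 4.** *Let $H$ be a directed graph on the nodes with an edge that lies on no directed cycle. There are two systems satisfying Assumption 1, with the same $\pi_0$, in which influence is exactly reachability in $H$. Every decentralized algorithm, started from the empty state, has $\limsup_t\mathbb EZ_t/t\ge\rho^*+1/(2N)$ on one of them.*

Every weakly connected graph that is not strongly connected has such an edge.

**Theorem 5.** *There is a two-node system satisfying Assumptions 1 and 2, with deterministic $\pi_0$ and $Q(0)\sim\mu$, that has the following property. For every deterministic algorithm that attains $\rho^*$ on it, there is another such system, with the same $\pi_0$, on which that algorithm's backlog grows linearly with positive probability.*

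### 4.5 Complexity Analysis

Apart from generating probes and running candidates, a node maintains $K$ indices and does polylogarithmic work per vote. The constant in Theorem 1 is large when influence is weak or requires long probes. We have not optimized the logarithmic factor.

Theorem 2 gives no convergence rate, and a good guarded policy may appear very late in the enumeration. We do not claim that Algorithm 2 is practical. Even with a known finite model, finite-horizon decentralized control is NEXP-complete [19].

## 5 Examples

### 5.1 Random Access

Each node has one queue, with independent Bernoulli arrivals of rate $\lambda_i>0$. Only nonempty nodes can transmit. A transmission by node $i$ succeeds with probability $p_i$ if no neighbor in a connected interference graph transmits, and fails otherwise. The graph and the rates are unknown, and there are no signals.

Let $\pi_0$ transmit with probability $q\in(0,1)$. With $d_i$ the degree of node $i$, suppose that

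$$\eta=\min_i\{qp_i(1-q)^{d_i}-\lambda_i\}>0.$$

The drift of $\|Q\|_2^2$ is at most $N-2\eta|Q|$. By concavity, the drift of $\|Q\|_2$ is at most $-\eta/2$ when $|Q|\ge N/\eta$. The empty state is aperiodic and reachable from every state. So Assumption 1 holds with $\Phi(x)=\sqrt N\|x\|_2$.

For neighbors $i$ and $j$, compare a slot in which only $j$ tries to transmit with one in which both try. Both queues are nonempty with positive probability under $\mu$, so $\mathbb EQ_j(1)$ differs. Thus Assumption 2 holds, and the nodes attain $\rho^*$ by watching only their own queue lengths.

### 5.2 A Half-Duplex Pair

Node 1 either listens (action $0$) or transmits in one of the modes $1,\dots,K$. Node 2 has actions $0$ and $1$. Each node has one queue, and

$$Q_1(t+1)=\max\{Q_1(t)-1,\mathbf 1[a_1=0]\},\qquad Y_1(t+1)=a_2\mathbf 1[a_1=0],\qquad Y_2(t+1)=\mathbf 1[a_1=0].$$

The second queue evolves as follows.

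- If node 1 listens, $Q_2$ falls by one, unless it is zero.
- If node 1 transmits and $Q_2>0$, then $Q_2$ rises by one.
- If node 1 transmits and $Q_2=0$, then $Q_2$ becomes $1$ with probability $\theta$. We call this a *trigger*. One unknown mode $k^\star$ never triggers.

Under $\pi_0$ both nodes play $0$, so $\mu$ is the point mass at $(1,0)$. Assumption 1 holds with $\Phi(x)=x_1+2x_2$. In both directions there is a one-slot probe with gap $1$ that uses only actions $0$ and $1$. None of these constants depends on $K$ or $\theta$.

A local threshold fails here. After a trigger, node 1 can keep transmitting with an empty queue while $Q_2$ diverges. This system is the basis of Theorems 3 and 5.

## 6 Conclusion

Under Assumptions 1 and 2, nodes with only local observations can learn to attain the decentralized optimum (1) of an unknown queueing network. The worst-case regret against $K$ policies is $\tilde\Theta(K^{1/3}T^{2/3})$, under the moment and transient conditions of Theorem 1. It remains open whether the common slot counter, or the admissibility condition in (1), can be removed.

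# Appendices

Throughout, $w=aW$ bounds the one-slot change of $\Phi$ under any actions.

## A Proof of Lemma 1

**Influence gives a probe.** Suppose that $i$ influences $j$. Some finite observation sequence of $j$ has different probabilities under the two policies. Use the same seeds in both. The difference is an average over the seeds, so it is nonzero for some fixed seeds.

From a finite set of initial states, only finitely many local histories are possible over the horizon, whatever the actions. Keeping only these histories gives two profiles that differ only at $i$. Each probability changes by at most the $\mu$-mass outside the set. A large enough set therefore gives a probe with gap $g>0$.

**Transmission.** Let $U$ exceed the position of this probe, and send a word from a calm state. By (3), we can couple the state at the start of the first test slots with a fresh sample from $\mu$, with failure probability at most $e^{-U}$. If the sample has norm at most $U$, the cell ends in a calm state and the coupling can be repeated.

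A word has $3U^3$ cells. So, except with probability $3U^3(e^{-U}+C_0e^{-\lambda U})$, the hits agree with those of independent executions from $\mu$, and the final state is calm.

For independent executions, Hoeffding's inequality puts all $3U^2$ frequencies within $g/5$ of their means, except with probability $6U^2e^{-2Ug^2/25}$. Each bit $b$ then satisfies

$$\|f-f^b\|_\infty\le2g/5<3g/5\le\|f-f^{1-b}\|_\infty,$$

and is decoded correctly.

**Transitivity.** Let $i,l,j$ be distinct, with $i$ influencing $l$ and $l$ influencing $j$. Starting from $\mu$, let $i$ send a bit to $l$, and let $l$ forward the decoded bit to $j$. For large $U$, node $j$ recovers either value with probability at least $2/3$. The two values define policies that differ only at $i$, so $i$ influences $j$. By Assumption 2, every node influences every other. ∎

## B Proof of Theorem 1

We prove a pathwise statement that is also used in Appendix D.

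**Lemma 4.** *In the setting of Theorem 1, let $T$ be large. There are an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-T^{-3}$ and a variable $\Delta\in[0,T^2]$ with $\Pr(\Delta>\delta)\le CB/\delta$ for all $\delta>0$, such that on $\mathcal E$, for all $t\le T$,*

$$\Phi(Q(t))\le(\Phi(x)-\epsilon_0t/2)^++C(L+V),\tag{4}$$

$$Z_t\le\frac tL\big(J_L(\pi^\star)+\Delta\big)+C\big(|x|^2+BV^2K^{1/3}T^{2/3}\big).\tag{5}$$

*Proof.* **Step 1: the good event.** Let $X^{(1)},X^{(2)},\dots$ be independent $L$-slot trajectories of $\pi^\star$ from $\mu$, constructed as follows. If the nodes begin the rest before the $m$-th trial of $\pi^\star$ together and in a calm state, use (3) to couple that trial with a fresh $X^{(m)}$. Otherwise draw $X^{(m)}$ independently.

Let $M$ be the martingale in the Doob decomposition of $\Phi(Q(t))$. Its increments are bounded by $2w$. Let $\mathcal E$ be the event that, up to time $T$:

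- every completed vote has the outcome in Lemma 2;
- every completed word in step 6 has the outcome in Lemma 1;
- every coupling above succeeds;
- over every window, $M$ increases by at most $\epsilon_0s/4+U/2$, where $s$ is the window's length.

Until the first failure of the first three conditions, the nodes are synchronized and every word in step 6 and every rest in step 4 starts in a calm state. Each operation therefore fails with conditional probability at most $e^{-cU}$. By Azuma's inequality, each window fails with probability at most

$$\exp\left(-\frac{(\epsilon_0s/4+U/2)^2}{8w^2s}\right)\le e^{-cU}.$$

Thus $\Pr(\mathcal E^c)\le CT^2e^{-cU}\le T^{-3}$. We work on $\mathcal E$ from now on.

**Step 2: recovery.** Consider a run of consecutive votes that starts from a state $y$. Take a window of $s$ slots within it, throughout which $|Q|\ge B_0$. If the window contains $k$ test slots, then $\Phi$ changes over it by at most

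$$-\epsilon_0s+(w+\epsilon_0)k+\epsilon_0s/4+U/2.$$

We always have $k\le s/U+U$. If the window ends with a vote, then $k\le s/U$, because each group of test slots is followed by a rest.

Apply this to the window that follows the last visit to $\{|Q|<B_0\}$, or to the whole run if there is no such visit. For large $U$, the value of $\Phi$ after $s$ slots of the run is at most

$$(\Phi(y)-\epsilon_0s/2)^++CU.\tag{6}$$

At the end of a vote, the term $CU$ improves to $C+U/2\le U$. Hence every vote that begins at least $2\Phi(y)/\epsilon_0$ slots into the run is accepted. The rejected votes last at most $2\Phi(y)/\epsilon_0+V$ slots, and by (6) they cost at most

$$C_1(|y|^2+V^2)\tag{7}$$

for a constant $C_1$.

The period from the start of an accepted vote to the next trial lasts at most $2V$ slots and starts in $\mathcal S^{\rm in}$. It costs at most $CV^2$, and the backlog during it is at most $CV$. A trial therefore ends with backlog at most $C(L+V)$. Together with (6), this proves (4).

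Call the cost of a trial and the rejected votes after it the *loss* of that trial. By (7), every loss is at most $C(L^2+V^2)$. For large $T$ this is less than both $T^2$ and $2^U$. So step 7 adds the true loss to $R_\pi$.

**Step 3: the index of $\pi^\star$.** By (7), the $m$-th loss of $\pi^\star$ is at most

$$\xi_m=\sum_{s<L}|X^{(m)}(s)|+C_1\big(|X^{(m)}(L)|^2+V^2\big).$$

These variables are i.i.d., with mean $\bar\xi\le J_L(\pi^\star)+C_1(B+V^2)$. The sum over $s$ has second moment at most $BL^2$. Considering separately the cases $|X(0)|\le WL$ and $|X(0)|>WL$ gives

$$|X(L)|^4\le4W^2L^2|X(L)|^2+16|X(0)|^4.$$

With (2), it follows that $\sigma^2=\operatorname{Var}\xi_1\le CBL^2$.

The Dubins–Savage inequality [20] states that partial sums $S_m$ of centered i.i.d. variables with variance $\sigma^2$ satisfy

$$\Pr(\exists m:\ S_m\ge b+\delta m)\le\frac{\sigma^2}{\sigma^2+b\delta}\qquad(b,\delta>0).$$

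Define

$$\Delta=\min\left\{T^2,\ \Big(\sup_{m\ge1}\frac{\xi_1+\dots+\xi_m-L^2}{m}-\bar\xi\Big)^+\right\}.$$

Taking $b=L^2$ gives $\Pr(\Delta>\delta)\le CB/\delta$. Since all losses are below $T^2$, the index of $\pi^\star$ never exceeds $\bar\xi+\Delta$.

**Step 4: summation.** Suppose that candidate $\pi$ has begun $n_\pi\ge1$ trials before time $t$. When it was selected for the last of them, its index was at most that of $\pi^\star$. Its first $n_\pi-1$ losses therefore total at most $L^2+(n_\pi-1)(\bar\xi+\Delta)$. Its last loss, possibly incomplete, is at most $C(L^2+V^2)$.

We have $\sum_\pi(n_\pi-1)^+\le t/L$. Adding the initial recovery and the at most $t/L+2$ periods that precede trials gives

$$Z_t\le\frac tL(\bar\xi+\Delta)+CK(L^2+V^2)+C|x|^2+CV^2(t/L+2).$$

Each of $T/L$, $K$ and $KL^2/4$ is at most $K^{1/3}T^{2/3}$. This proves (5). ∎

To deduce Theorem 1, integrate the tail of $\Delta$ to get $\mathbb E\Delta\le CB\log T$, and note that $V^2\le C\log^{20}T$. Off $\mathcal E$, use $Z_t\le T|x|+WT^2$. The same crude bound covers bounded $T$. The second claim follows from $TB/L\le BK^{1/3}T^{2/3}$. ∎

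## C Proof of Lemma 3

Put $h=\Phi^2/\epsilon_0$ and $n=U^{12}$. A frame has length $F=V+U^2+n+U^7=(1+o(1))n$. In this appendix, $o(\cdot)$ refers to $U\to\infty$ and is uniform in the state.

**Choice of profile.** Take an admissible policy with average backlog below $\rho^*+\eta/4$. Since $h(x)\le C(1+|x|^2)$, for large $n$ it satisfies

$$\mathbb E_\mu[Z_n+h(Q(n))]<(\rho^*+\eta/2)n.\tag{8}$$

Some fixed value of all its seeds preserves (8). Restrict the resulting deterministic policy to finitely many histories, as in Appendix A. The random variable in (8) is at most $C(|Q(0)|+n)^2$ under any policy. By dominated convergence, some profile $\sigma$ satisfies (8).

Let $G=G(U,\sigma)$. The states $X_f=Q(fF)$ form a Markov chain. Let $\kappa(x)$ be the expected cost of a frame from $x$, and put

$$g(x)=\kappa(x)+\mathbb E_xh(X_1)-h(x).$$

In a slot where all nodes apply $\pi_0$, Assumption 1 bounds the drift of $h$ by $C-2\Phi$. Hence the cost plus the expected change of $h$ is at most

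$$C-\Phi\quad\text{in such a slot},\qquad C(\Phi+1)\quad\text{in any slot}.\tag{9}$$

**Frames from $x\in\mathcal S^{\rm in}$.** The vote and the following rest cost at most $CU^{10}$. By Lemma 2 and (3), except with probability $e^{-cU}$, all nodes accept and the next $n$ slots can be coupled with a run of $\sigma$ from $\mu$. On the exceptional event, the cost and $h$ are at most $CF^2$. By (9), the last part of the frame adds at most $CU^7$. Therefore

$$g(x)\le(\rho^*+\eta/2+o(1))F.\tag{10}$$

**Frames from $x\notin\mathcal S^{\rm in}$.** Within a cell, $\Phi$ varies by at most $2wU^2$, so

$$\sum_{\text{test slots}}\Phi\le\frac1U\sum_{\text{rest slots}}\Phi+2wU^3.$$

For large $U$, the terms $-\Phi$ in (9) thus absorb the test slots, up to $CU^3$ per cell. By Lemma 2, some node uses $\sigma$ with probability at most $e^{-cU}$. This gives

$$g(x)\le CF+CU^6+Ce^{-cU}F(|x|+F).$$

Since $\kappa(x)\ge F(|x|-WF)$, we obtain

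$$g(x)\le CF+o(1)\kappa(x).\tag{11}$$

**Frequency of the second case.** Consider the backlog at the start of the last $U^7$ slots of a frame. If it is at most $\lambda U^7/(2C_0)$, then (2) shows that the frame ends outside $\mathcal S^{\rm in}$ with probability $o(1)$. Otherwise, bounded increments force these slots to cost at least $cU^{14}$. By Markov's inequality, for every $x$,

$$F\,\Pr\nolimits_x(X_1\notin\mathcal S^{\rm in})\le o(F)+CF\kappa(x)/U^{14}=o(F)+o(1)\kappa(x).\tag{12}$$

**Average cost.** Sum $g$ over $f$ frames. The terms in $h$ telescope, and (10)–(12) give

$$J_{fF}(G)\le\mathbb E_\mu h+CF+fF(\rho^*+\eta/2+o(1))+o(1)J_{fF}(G).$$

All terms are finite. Fix $U$ large, rearrange, and let $f\to\infty$. Since $J_t$ is nondecreasing in $t$, we get $\limsup_tJ_t(G)/t\le\rho^*+\eta$.

**Moments.** If $|x|>B_0+WF+NU$, then $x\notin\mathcal S^{\rm in}$ and the backlog stays above $B_0$ throughout the frame. For large $U$,

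$$\mathbb E_x\Phi(X_1)-\Phi(x)\le-\epsilon_0F+(w+\epsilon_0)(V+ne^{-cU})\le-\epsilon_0F/2.$$

The increments of $\Phi(X_f)$ are bounded by $wF$. For small $s>0$, a Taylor expansion therefore gives $\mathbb E_xe^{s\Phi(X_1)}\le\beta e^{s\Phi(x)}+b$ for all $x$, with $\beta<1$ and $b<\infty$. Iterating and using (2), we get $\sup_f\mathbb E_\mu e^{s\Phi(X_f)}<\infty$ for small enough $s$. Within a frame the backlog changes by at most $WF$, so its second moments are bounded. ∎

## D Proof of Theorem 2

Fix $\eta>0$ and take $G$ from Lemma 3. Constants here may also depend on $G$ and on the initial law. Epoch $e$ has length $T_e=2^e$, trial length $L_e$ and initial state $x_e$. For large $e$, Lemma 4 applies conditionally on the past, with $\pi^\star=G$. Denote its event and variable by $\mathcal E_e$ and $\Delta_e$.

**Backlog at the start of an epoch.** Choose a fixed integer $r$ with $\epsilon_0(2^r-1)/2>a+w+\Phi(0)$. Except with probability $O(T_e^{-3})$, we have $|Q(0)|\le2^{e-r}$ and all of $\mathcal E_{e-r},\dots,\mathcal E_e$ hold. In that case $\Phi(x_{e-r})\le(a+w+\Phi(0))2^{e-r}$. Iterating (4) gives

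$$\Phi(x_e)\le\Big(\Phi(x_{e-r})-\frac{\epsilon_0}{2}(2^e-2^{e-r})\Big)^++O(T_e^{1/3})=O(T_e^{1/3}).$$

By (4) again, this bound holds throughout epoch $e$. On the exceptional event, $|Q(t)|\le|Q(0)|+Wt$. Hence $\mathbb E|Q(t)|^2=O(t^{2/3})$.

**Almost sure bound.** The probabilities $\Pr(\Delta_e>\sqrt{L_e})=O(L_e^{-1/2})$ are summable, and so are the exceptional probabilities above. Also $J_{L_e}(G)/L_e\le\rho^*+\eta+o(1)$.

By (5) and the Borel–Cantelli lemma, almost surely, the first $s$ slots of epoch $e$ cost at most $s(\rho^*+\eta)+o(T_e)$, uniformly in $s\le T_e$. The lengths of the epochs begun by time $t$ sum to $O(t)$. Thus $\limsup_tZ_t/t\le\rho^*+\eta$.

**Expectation.** Theorem 1 and $\mathbb E|x_e|^2=O(T_e^{2/3})$ give the same bound on the expected cost of each initial segment of an epoch. Sum over the epochs as before. Finally, let $\eta$ tend to zero along a sequence. ∎

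## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 3

Use the systems of Section 5.2, one for each value of $k^\star$, with initial state $(1,0)$. Put $m=\lfloor K/2\rfloor$ and $\theta=m/(2T)$. Under candidate $k$, node 1 always uses mode $k$ and node 2 plays $0$. Candidate $k^\star$ has $J_n=1$ for all $n\ge1$, so the hypotheses of Theorem 1 hold as claimed.

A central controller can use a mode until it triggers, listen once, and move to the next mode. Each trigger costs $2$, so $Z_T\le2K$.

Now fix a decentralized algorithm. By averaging, we may fix its seeds. Run it first on the *null system*, in which all $K$ modes trigger with probability $\theta$.

Split slots $0,\dots,T-2$ into *segments*, each ending when node 1 listens or at slot $T-2$. Charge $|Q(t+1)|$ to the segment containing $t$. Node 1 learns nothing while it transmits, so the length $\ell$ of a segment is determined when the segment begins. A segment contains at most one trigger. There are two cases.

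- Suppose that $\ell\le4\theta^{-1/3}$. The listening slot costs $1\ge\ell\theta^{1/3}/4$. If the last segment has no listening slot, we assign it the cost $|Q(0)|=1$ instead.
- Suppose that $\ell>4\theta^{-1/3}$. With conditional probability at least $1-(1-\theta)^{\lfloor\ell/2\rfloor}\ge c\min\{1,\theta\ell\}$, the queue $Q_2$ is positive after $\lfloor\ell/2\rfloor$ slots. The segment then costs at least $\ell^2/8$. Here $\min\{1,\theta\ell\}\ell^2\ge\ell\theta^{1/3}$.

In both cases the conditional expected cost is at least $c\ell\theta^{1/3}$.

Count only the segments at whose start fewer than $m$ triggers have occurred. The expected number of triggers is at most $\theta T=m/2$. So, with probability at least $1/2$, the counted segments cover all $T-1$ slots. Their expected total cost is therefore at least $c\theta^{1/3}T$.

Finally, choose $k^\star$ uniformly and couple the true system with the null system, using the same trigger coins. The counted segments contain at most $m$ triggers. Given the null run, with probability at least $1/2$ none of them occurs in mode $k^\star$, and then the two runs agree on all counted segments. Averaged over $k^\star$, the expected cost is at least $c\theta^{1/3}T\ge c'K^{1/3}T^{2/3}$. ∎

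### E.2 Proof of Theorem 4

Let $i\to j$ be an edge on no directed cycle, and put $\epsilon=1/(4N)$. Each node has one queue, actions $0$ and $1$, and no signal. Write $s_u=2a_u-1$. Let

$$Q_v(t+1)=\max\{Q_v(t)-1,\beta_v(t)\},$$

where, given the actions, the $\beta_v(t)$ are independent Bernoulli variables with means $\frac12+\sum_{u\to v}\theta_{uv}s_u(t)$. Set $\theta_{uv}=\epsilon$ on all edges except $i\to j$. In the two systems, set $\theta_{ij}=N\epsilon$ and $\theta_{ij}=-N\epsilon$. All means lie in $(0,1)$.

Assumption 1 holds with $\pi_0\equiv0$ and $\Phi(x)=N+\sum_v(x_v-1)^+$. Every edge is an influence, and influence is transitive by Appendix A. A node and its ancestors evolve without regard to the other nodes. So influence is exactly reachability.

Put $c_u=\sum_v\theta_{uv}$. From a state in $\{0,1\}^N$, the expected cost of the next slot is $N/2+\sum_uc_us_u$. Hence $\rho^*=N/2-\sum_u|c_u|$. We have $c_i\ge2\epsilon$ in the first system and $c_i\le-2\epsilon$ in the second.

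Since $j$ is not an ancestor of $i$, the mean $\mathbb Es_i(t)$ is the same in both systems. The expected excess costs in slot $t+1$ are at least $2\epsilon(1+\mathbb Es_i(t))$ and $2\epsilon(1-\mathbb Es_i(t))$. These sum to $4\epsilon$, so in one system the upper limit of the average excess is at least $2\epsilon=1/(2N)$. ∎

### E.3 Proof of Theorem 5

Modify Section 5.2 so that node 1 has a single mode and node 2 has two queues $(u,v)$.

- When node 1 listens, one packet leaves $v$ if $v>0$. Otherwise one leaves $u$, if $u>0$.
- When node 1 transmits, both queues gain a packet. This happens surely if $(u,v)\ne0$, and with probability $\theta$ if $(u,v)=0$.
- When $(u,v)\ne0$, the next signal of node 1 is $\psi(u,v)\in\{0,1\}$. All other signals are as before.

For every $\theta$ and $\psi$, Assumptions 1 and 2 hold with $\Phi=x_1+2(u+v)$, and $\mu$ is the point mass at $(1,0,0)$.

The first system has $\theta=0$ and $\psi\equiv0$, so $\rho^*=0$. On it, a deterministic algorithm produces fixed sequences of actions $\bar a(t)$ and signals $\bar y(t)$ at node 1. If the algorithm attains $\rho^*$, the slots with $\bar a(t)=1$ have density one. The walk $\sum_{s<t}(2\bar a(s)-1)$ then tends to infinity. Let $t_0$ be the last time at which it attains its minimum. Then $\bar a(t_0)=1$, and transmissions strictly outnumber listening slots in every interval $[t_0,t)$ with $t>t_0$.

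The second system has $\theta=1/2$ and

$$\psi(u,v)=\bar y(t_0+2u-v+1)\quad\text{for }u\ge v,$$

with $\psi=0$ elsewhere. With positive probability, its first trigger occurs in slot $t_0$. On this event, the observations of node 1 agree with the first run through time $t_0+1$.

Suppose that they agree through some time $t>t_0$. Then $u$ is the number of transmissions in $[t_0,t)$, and $v$ is that number minus the number of listening slots. Thus $2u-v=t-t_0$, and the next signal is $\bar y(t+1)$. The queue $Q_1$ depends only on the actions of node 1, so the observations agree through time $t+1$.

By induction, node 1 plays $\bar a$ forever, and $u$ grows linearly. ∎

## References

1. B. Liu, Q. Xie and E. Modiano. RL-QN: A reinforcement learning framework for optimal control of queueing systems. arXiv:2011.07401.
2. C. Lu and Z. Chen. The statistical value of Lyapunov stability in reinforcement learning. arXiv:2612.20418.
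3. S. Adler and V. Subramanian. Bayesian learning of optimal policies in Markov decision processes with countably infinite state space. NeurIPS, 2023.
4. D. Shah, Q. Xie and Z. Xu. Stable reinforcement learning with unbounded state space. arXiv:2006.04353.
5. J. Gaitonde and É. Tardos. Stability and learning in strategic queuing systems. EC, 2020.
6. F. Sentenac, E. Boursier and V. Perchet. Decentralized learning in online queuing systems. NeurIPS, 2021.
7. D. Freund, T. Lykouris and W. Weng. Efficient decentralized multi-agent learning in asymmetric queuing systems. COLT, 2022.
8. G. Qu, Y. Lin, A. Wierman and N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. arXiv:2006.06626.
9. S. T. Kiremitci and M. O. Sayin. Decentralized optimal equilibrium learning over dynamic networks. arXiv:2609.17601.
10. S. R. Etesami. Fully online decentralized learning in stochastic games with unknown independent chains. arXiv:2610.01181.
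11. J. R. Marden, H. P. Young and L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM J. Control Optim.*, 2014.
12. E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS, 2019.
13. M. Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inf. Theory*, 1989.
14. U. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *J. Cryptology*, 1992.
15. Y. Mo and B. Sinopoli. Secure control against replay attacks. Allerton, 2009.
16. M. G. Azar, A. Lazaric and E. Brunskill. Regret bounds for reinforcement learning with policy advice. ECML PKDD, 2013.
17. O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
18. S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
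19. D. S. Bernstein, R. Givan, N. Immerman and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.*, 2002.
20. L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci. USA*, 1965.
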